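# Willems' Fundamental Lemma for Infinite-Dimensional Koopman Embeddings That Are Nonexpansive up to Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems' fundamental lemma holds for nonlinear systems with a finite-dimensional Koopman linear embedding, provided that the depth of the trajectory library exceeds the lifted dimension and the data excite the hidden lifted state. In this paper, we allow the lifted state to lie in a Hilbert space, with a state operator that is a contraction plus a finite-rank operator. We use a regularized library whose columns carry their entire history. We first show that one infinite noise-free record determines the input response if and only if no nonzero square-summable filter maps its input to a square-summable sequence. We then bound the cumulative multi-step prediction error on noise-free data, with constants that depend on neither the dimension nor the spectrum of the contraction. Without any excitation, this error is sublinear for bounded inputs, and it is finite when the input is itself generated by such a model. Conversely, a finite total one-step error implies that such a model generates the data. Finally, for scalar signals that a contractive model only approximates, a self-tuned regularization gives an error bound that is nearly optimal in the output residual.

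## I. Introduction

Linear representations of nonlinear systems make predictive control tractable. Koopman methods obtain them by lifting the state [3], while Willems' fundamental lemma obtains them directly from recorded trajectories [2], [4]. Shang, Cortés and Zheng [1] connected the two. If a Koopman linear embedding of dimension $n_z$ exists, then a library with initial trajectories of length $n_z$ represents the nonlinear system exactly, and no lifting functions need to be known.

The finiteness of $n_z$ is a severe restriction. A linear system driven by $\exp(\cos\theta)$, with $\theta$ an irrational rotation, already violates it. Systems with possibly infinite-dimensional embeddings were characterized in [5], but the lemma of [1] does not apply to them. Its excitation condition involves the unknown lifted state and requires at least $n_z$ columns. The treatment of approximate embeddings in [6] keeps a finite $n_z$ and persistent excitation. The infinite-dimensional lemma in [7] is built from lifted state samples.

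Prediction without lifting has also been studied for systems with long memory. For measure-preserving systems, [8] analyzes linear least squares as the number of delays grows. The online method in [9] has polylogarithmic loss, with constants that grow with the number of marginally stable complex modes. Dimension-free polylogarithmic regret is obtained in [10] under restrictions on the spectrum, and [11] competes with strongly stable observers. Within their classes, these online methods give better rates for general inputs than we do. They do not give a finite total error for an arbitrary infinite marginal spectrum.

In this paper, we develop a fundamental lemma for Hilbert-space embeddings whose state operator is a contraction up to finite rank. For noise-free data, we prove the following.

- A computable condition on the input alone is necessary and sufficient for an infinite record to determine the input response (Theorem 1).
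- The regularized Hankel predictor obeys a dimension-free bound on its cumulative error, for every input and every initial state (Theorem 2).
- The model class cannot be enlarged if the total one-step error is to remain finite (Theorem 3).

Theorem 4 then treats scalar signals with approximate contractive models.

The main idea is to let the depth of the library grow with its width. The columns are then shifts of complete histories, so one filter can be used twice. Acting on rows, it gives an accurate autoregressive model. Acting on columns, it expresses the current history through earlier ones. We combine this observation with three known tools: the increments of the optimal ridge cost [13], regularization tuned by the accumulated loss [14], and perturbation determinants from scattering theory [15]. The class of signals that emerges is the one for which Cantor [16] proved the decay of Hankel determinants.

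Section II introduces the models and the predictor. Section III presents the results, Section IV gives examples, and Section V concludes.

*Notation:* We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. A sequence $a=(a_0,a_1,\ldots)$ vanishes at negative times and is identified with the series $\sum_j a_j\zeta^j$, so that products are causal convolutions. We set
$$\|a\|_k^2=\sum_{j<k}|a_j|^2,\qquad \|a\|^2=\sum_j|a_j|^2,\qquad \|a\|_{H^\infty}=\sup_{|\zeta|<1}|a(\zeta)|.$$
We use the inequalities $\|ab\|_k\le\|a\|_{H^\infty}\|b\|_k$ and $|(ab)_t|\le\|a\|_{t+1}\|b\|_{t+1}$ without comment. The $i$-th unit vector is $\mathbf e_i$.

## II. Preliminaries and Problem Statement

### A. Koopman linear models in Hilbert space

Consider the nonlinear system
$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k), \tag{1}$$
with $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$.

**Definition 1 (Admissible model).** A model
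$$z_{k+1}=Az_k+Bu_k,\qquad y_k=Cz_k+Du_k \tag{2}$$
with bounded operators on a real Hilbert space $\mathcal Z$ is *admissible* if $A=A_0+EF$. Here $A_0$ has operator norm at most one, $E:\mathbb R^\nu\to\mathcal Z$, $F:\mathcal Z\to\mathbb R^\nu$, and $\nu<\infty$. System (1) has an *admissible embedding* on an invariant set if there is a map $\Phi$ such that $z_k=\Phi(x_k)$ satisfies (2) along all trajectories in that set.

Every finite-dimensional embedding is admissible, with $A_0=0$. We assume neither stability, controllability nor observability. A trajectory $w=(u,y)$ of (2) satisfies
$$y=\sigma+Gu,\qquad \sigma=C(I-\zeta A)^{-1}z_0,\qquad G=D+\zeta C(I-\zeta A)^{-1}B. \tag{3}$$
We call $\sigma$ the *free response* and $(u,Gu)$ a *forced response*. For (1), the difference of two trajectories with the same initial state is a forced response.

### B. Libraries of full depth

Fix a horizon $N\ge1$ and a weight $\lambda>0$. At time $k$, we have the first $T\ge0$ samples of an offline trajectory $w^{\rm d}$ and the first $k$ samples of the current trajectory $w$.

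The *window ending at $t$* consists of a future part, at times $t-N+1,\ldots,t$, and a past part of $T_{\rm ini}=\max(T,k)$ earlier samples. Negative times are filled with zeros, so no history is ever cut off. The library $\mathrm{col}(U_{\rm P},Y_{\rm P},U_{\rm F},Y_{\rm F})$ has as its columns the windows of $w^{\rm d}$ ending at $t=0,\ldots,T-1$ and those of $w$ ending at $t=0,\ldots,k-1$.

Let $(u_{\rm ini},y_{\rm ini})$ be the zero-padded history of $w$ before time $k$, and let $u_{\rm F}=\mathrm{col}(u_k,\ldots,u_{k+N-1})$. We use the standard regularized predictor [4], [12]:
$$g_k=\arg\min_g\ \big|\mathrm{col}(U_{\rm P},Y_{\rm P},U_{\rm F})g-\mathrm{col}(u_{\rm ini},y_{\rm ini},u_{\rm F})\big|^2+\lambda|g|^2,\qquad \hat y_{\rm F}=Y_{\rm F}g_k. \tag{4}$$
Its error is $e_k=\mathrm{col}(y_k,\ldots,y_{k+N-1})-\hat y_{\rm F}$.

We will also need the row form of (4). A *filter* is a pair $\theta=(P,Q)$ of matrix sequences in $\ell^2$, acting by $\theta w=Py-Qu$. Let $S=\mathrm{col}(\zeta^{N-1}I,\ldots,\zeta I,I)$ and $\theta^0=(S,0)$. Define
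$$J_k=\min_{P\in S+\zeta^N\ell^2,\ Q\in\ell^2}\ \|\theta w^{\rm d}\|_T^2+\|\theta w\|_k^2+\lambda\|\theta-\theta^0\|^2, \tag{5}$$
and let $\theta_k$ be the minimizer. Problem (5) is the ridge regression of $Y_{\rm F}$ on $H=\mathrm{col}(U_{\rm P},Y_{\rm P},U_{\rm F})$. Since $(H^{\mathsf T}H+\lambda I)^{-1}H^{\mathsf T}=H^{\mathsf T}(HH^{\mathsf T}+\lambda I)^{-1}$, it gives the same prediction as (4). Thus
$$e_k=(\theta_kw)_{k+N-1}. \tag{6}$$

### C. Problem statement

When $\mathcal Z$ is infinite-dimensional, there may be no finite depth at which the past determines the future, and the library may have full rank at every depth. The rank arguments of [1], [2] are then unavailable. We ask three questions. Which inputs are sufficiently exciting? How large is the error of (4)? For which data is its total error finite?

A constant is called *dimension-free* if it depends only on $N,\lambda,m,p,\nu$ and on upper bounds for $|B|,|C|,|D|,|E|,|F|,|z_0|,|z_0^{\rm d}|$. In particular, it does not depend on $\mathcal Z$, $A_0$, $T$, $k$ or the inputs. We denote such constants by $c$, whose value may change from line to line.

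## III. From Infinite-Dimensional Embeddings to Data-Driven Representations

### A. Annihilating filters

In finite dimensions, the characteristic polynomial annihilates all free responses. The next two lemmas provide a substitute whose size does not depend on the dimension. Proofs not given in this section are in the Appendix.

**Lemma 1.** *Let $A$ be a contraction on $\mathcal Z$, and let $C:\mathcal Z\to\mathbb R^i$ and $E:\mathbb R^j\to\mathcal Z$ be nonzero. Put $\Gamma=C(I-\zeta A)^{-1}E$. For $\tau>0$, let $\kappa=\tau^2/(16|C|^2|E|^2)$. There is a real scalar sequence $a$ with $a_0=1$ such that*
$$|a(\zeta)|^2\big(1+\kappa|\Gamma(\zeta)|^2\big)\le e^\tau,\qquad |\zeta|<1.$$

**Lemma 2.** *For an admissible model and two free responses $\sigma,\sigma^{\rm d}$, there is a scalar $a\in1+\zeta^N\ell^2$ such that $a$, $aG$, $a\sigma$ and $a\sigma^{\rm d}$ have $H^\infty$ norm at most $c$.*

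Conversely, every square-summable linear relation comes from an admissible model.

**Lemma 3.** *Suppose $Py=Qu+r$ with $P,Q,r\in\ell^2$ and $P_0=I_p$. Then $(u,y)$ is a trajectory of an admissible model with $G=P^{-1}Q$.*

We say that a sequence $s$ has *bounded type* if $bs\in\ell^2$ for some scalar $b\in\ell^2$ with $b_0=1$. By Lemmas 2 and 3, these sequences are exactly the free responses of admissible models.

### B. Excitation and the forced behavior

**Definition 2 (Excitation).** The *excitation level of order $L$* of the offline input is
$$\alpha_T(L)=\min\big\{\|q\|^2+\|qu^{\rm d}\|_T^2:\ q\in\ell^2(\mathbb R^{1\times m}),\ \|q\|_L=1\big\}.$$
An infinite input $u^{\rm d}$ is *exciting* if $\alpha_T(L)\to\infty$ as $T\to\infty$, for every $L$.

Computing $\alpha_T(L)$ is a finite eigenvalue problem that involves only the input. The level is at least one, nondecreasing in $T$ and nonincreasing in $L$. When $m=0$, we set $\alpha_T=\infty$.

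An input is exciting if and only if there is no nonzero $q\in\ell^2$ with $qu^{\rm d}\in\ell^2$. Indeed, such a $q$ bounds $\alpha_T(L)$ whenever $\|q\|_L>0$. Conversely, if $\alpha_T(L)$ is bounded in $T$, a coefficientwise limit of the minimizers is such a $q$, by Fatou's lemma. Appendix B shows that random inputs are exciting, and so are some very sparse ones.

Let $a$ be as in Lemma 2. For any filter $\theta=(P,Q)$, put $q_\theta=P(aG)-aQ$. By (3),
$$a\,\theta w=P(a\sigma)+q_\theta u. \tag{7}$$
Applied to $w^{\rm d}$, this gives $\|q_\theta\|^2+\|q_\theta u^{\rm d}\|_T^2\le c(\|\theta\|^2+\|\theta w^{\rm d}\|_T^2)$. Using Definition 2 on each row, we obtain
$$\alpha_T(L)\,\|q_\theta\|_L^2\le c\big(\|\theta\|^2+\|\theta w^{\rm d}\|_T^2\big)\qquad\text{for all }L. \tag{8}$$
Since $a\in1+\zeta^N\ell^2$, the first $N$ coefficients of $q_\theta$ are those of $PG-Q$.

Our first theorem uses only the offline columns. For a sequence $w_{\rm F}=(u_{\rm F},y_{\rm F})$ of length $N$, let
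$$V_T(w_{\rm F})=\min_g\ \big|\mathrm{col}(U_{\rm P},Y_{\rm P},U_{\rm F},Y_{\rm F})g-\mathrm{col}(0,0,u_{\rm F},y_{\rm F})\big|^2+\lambda|g|^2 .$$

**Theorem 1.** *Let $w^{\rm d}$ be an infinite trajectory of an admissible model, with $m\ge1$. For all $T$ and $w_{\rm F}$,*
$$\frac1c\,\|y_{\rm F}-Gu_{\rm F}\|_N^2\ \le\ V_T(w_{\rm F})\ \le\ c\Big(\|y_{\rm F}-Gu_{\rm F}\|_N^2+\frac{|u_{\rm F}|^2}{\alpha_T(N)}\Big). \tag{9}$$
*Moreover, the following statements are equivalent.*

1. *The input $u^{\rm d}$ is exciting.*
2. *For every $N$, a sequence $w_{\rm F}$ is a forced response if and only if $V_T(w_{\rm F})\to0$ as $T\to\infty$.*
3. *All admissible models that generate $w^{\rm d}$ have the same $G$.*

**Proof.** For any matrix $M$ and vector $\psi$,
$$\min_g|Mg-\psi|^2+\lambda|g|^2=\lambda\,\psi^{\mathsf T}(\lambda I+MM^{\mathsf T})^{-1}\psi .$$
Writing this quadratic form as a maximum, we get
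$$V_T(w_{\rm F})=\lambda\max_{\theta\ne0}\frac{|(\theta w_{\rm F})_{N-1}|^2}{\lambda\|\theta\|^2+\|\theta w^{\rm d}\|_T^2}, \tag{10}$$
where $\theta$ ranges over filters with one row.

We have $\theta w_{\rm F}=P(y_{\rm F}-Gu_{\rm F})+(PG-Q)u_{\rm F}$, and so
$$|(\theta w_{\rm F})_{N-1}|\le\|\theta\|\,\|y_{\rm F}-Gu_{\rm F}\|_N+\|q_\theta\|_N|u_{\rm F}|.$$
Together with (8), this proves the upper bound in (9). For the lower bound, take $\theta=\zeta^i\mathbf e_j^{\mathsf T}(aI,aG)$ with $i<N$. Then $\theta w^{\rm d}=\zeta^i\mathbf e_j^{\mathsf T}a\sigma^{\rm d}$, so the denominator in (10) is at most $c$. The numerator is the square of the $j$-th entry of $(y_{\rm F}-Gu_{\rm F})_{N-1-i}$. Summing over $i$ and $j$ gives the lower bound.

Statement 1 implies statement 2 by (9).

Assume statement 2, and let another admissible model, with transfer function $G'$, generate $w^{\rm d}$. The function $V_T$ depends only on the data. The lower bound in (9) for the second model therefore shows that every forced response of $G$ is one of $G'$. Hence $G'=G$.

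Finally, suppose statement 1 fails, and let $q\ne0$ satisfy $q,qu^{\rm d}\in\ell^2$. Then
$$a\,y^{\rm d}=(aG+\mathbf e_1q)u^{\rm d}+(a\sigma^{\rm d}-\mathbf e_1qu^{\rm d}).$$
By Lemma 3, an admissible model with transfer function $G+\mathbf e_1q/a\ne G$ generates $w^{\rm d}$. Thus statement 3 fails. ∎

By statement 3, no method can recover $G$ over this model class under a weaker excitation condition.

### C. Data-driven prediction for nonlinear systems

The free response of the current trajectory may contain modes that never appear in the offline record. The online columns of the library account for these modes. We first relate each prediction error to an increment of the cost (5).

**Lemma 4.** *Let $w^{\rm d}$ and $w$ be arbitrary sequences. Put $t=k+N-1$ and $\Delta=\theta_k-\theta_{k+N}$. Then*
$$J_{k+N}-J_k\ \ge\ |(\theta_{k+N}w)_t|^2+\|\Delta w\|_k^2+\|\Delta w^{\rm d}\|_T^2+\lambda\|\Delta\|^2. \tag{11}$$
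*Moreover, for every scalar $s\in1+\zeta^N\ell^2$,*
$$|e_k|\ \le\ |(\theta_{k+N}w)_t|+\|s-1\|\,\|\Delta w\|_k+|(s\,\Delta w)_t|. \tag{12}$$

**Proof.** The cost in (5) is quadratic and is minimized at $\theta_k$. Its value at $\theta_{k+N}$ is therefore $J_k+\|\Delta w^{\rm d}\|_T^2+\|\Delta w\|_k^2+\lambda\|\Delta\|^2$. Adding $\sum_{j=k}^{t}|(\theta_{k+N}w)_j|^2$ gives $J_{k+N}$, which proves (11).

By (6), $e_k=(\theta_{k+N}w)_t+(\Delta w)_t$. Also,
$$(\Delta w)_t=(s\,\Delta w)_t-\sum_{l\ge N}s_l(\Delta w)_{t-l},$$
and $t-l<k$ in this sum. The Cauchy–Schwarz inequality gives (12). ∎

We measure the part of the current input that neither its own past nor the offline record accounts for by
$$I_k=\min_{b\in1+\zeta^N\ell^2}\Big\{\|b\|^2+\frac{\|bu\|_{k+N}^2}{\alpha_T(k+N)}\Big\},$$
where $b$ is scalar. The following is our main result.

**Theorem 2.** *Let $w^{\rm d}$ and $w$ be trajectories of the same admissible model, for instance of a system (1) with an admissible embedding. For every $T\ge0$ and all inputs, the predictor (4) satisfies*
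$$\sum_{k=0}^\infty\frac{|e_k|^2}{I_k}\le c. \tag{13}$$
*If (4) is evaluated at a candidate input $\tilde u_{\rm F}$ instead of the applied input $u_{\rm F}$, its error relative to the true response to $\tilde u_{\rm F}$ is at most*
$$|e_k|+\frac{c\,|\tilde u_{\rm F}-u_{\rm F}|}{\sqrt{\alpha_T(N)}}. \tag{14}$$

**Proof.** Let $a$ be as in Lemma 2.

*Step 1: The filter acts on rows.* The filter $\theta=(aS,aSG)$ is feasible in (5). It satisfies $\theta w=Sa\sigma$ and $\theta w^{\rm d}=Sa\sigma^{\rm d}$, whatever the inputs. Hence $J_k\le c$ for all $k$ and $T$. Since $J_k$ is nondecreasing in $k$,
$$\sum_k(J_{k+N}-J_k)\le N\sup_kJ_k\le c. \tag{15}$$

*Step 2: The filter acts on columns.* Let $b\in1+\zeta^N\ell^2$, and apply Lemma 4 with $s=ab$. Then $\|s-1\|\le\|s\|\le c\|b\|$. Write $\Delta=(\Delta_P,\Delta_Q)$. By (7),
$$s\,\Delta w=\Delta_P\,(b\,a\sigma)+q_\Delta\,(bu).$$
Consequently,
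$$|(s\,\Delta w)_t|\le c\,\|\Delta\|\,\|b\|+\|q_\Delta\|_{k+N}\,\|bu\|_{k+N}.$$
Inequalities (8) and (11) give
$$\alpha_T(k+N)\,\|q_\Delta\|_{k+N}^2\le c\,(J_{k+N}-J_k).$$
Substitute these estimates into (12), use (11) and $\|b\|\ge1$, and minimize over $b$. We obtain
$$|e_k|^2\le c\,(J_{k+N}-J_k)\,I_k .$$
Together with (15), this proves (13).

*Step 3: Candidate inputs.* The filter $\theta_k=(P,Q)$ does not depend on the future input. Changing $u_{\rm F}$ to $\tilde u_{\rm F}$ adds to $w$ a forced response that starts at time $k$. By (6), the error changes by $\big((PG-Q)(\tilde u_{\rm F}-u_{\rm F})\big)_{N-1}$, whose norm is at most $\|q_{\theta_k}\|_N|\tilde u_{\rm F}-u_{\rm F}|$. Step 1 gives $\|\theta_k\|^2+\|\theta_kw^{\rm d}\|_T^2\le c$, so (8) proves (14). ∎

The proof applies to each trajectory separately. The input may therefore come from any feedback law, including a predictive controller based on (4). Bound (14) covers the inputs that such a controller considers but does not apply.

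**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

1. *For every $K$,*
$$\sum_{k<K}|e_k|^2\le c\Big(1+\frac{\|u\|_{K+N}^2}{\alpha_T(K+N)}\Big).$$
*If $u^{\rm d}$ is exciting, the right side tends to $c$ as $T\to\infty$, uniformly over inputs with a given bound.*
2. *If $u$ has bounded type, then $\sum_k|e_k|^2<\infty$, even when $T=0$.*
3. *If $u$ is bounded, then $K^{-1}\sum_{k<K}|e_k|^2\to0$, even when $T=0$.*

**Proof.** For statement 1, take $b=1$ in the definition of $I_k$.

For statement 2, choose $b\in\ell^2$ with $b_0=1$ and $bu\in\ell^2$. Multiplying $b$ by the Taylor polynomial of $1/b$ of degree $N-1$ places it in $1+\zeta^N\ell^2$. Thus $I_k$ is bounded.

For statement 3, we have $I_k=O(k+1)$, so $\sum_k|e_k|^2/(k+1)<\infty$. Kronecker's lemma gives the claim. ∎

**Remark 1.** The lemma of [1] is exact after finitely many samples, whereas (4) has a regularization bias. In exchange, Theorem 2 requires no bound on $n_z$ and no excitation of the lifted state. Its constant does not deteriorate when eigenvalues cluster, nor when infinitely many of them lie on the unit circle.

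### D. A converse

Deciding from trajectories whether an embedding exists was left open in [1]. For admissible models and a single infinite record, the cost (5) gives an exact criterion.

**Theorem 3.** *Let $w=(u,y)$ be any infinite sequence, and take $T=0$, $N=1$ and any $\lambda>0$. Consider the following statements.*

1. *Some admissible model generates $w$.*
2. *The nondecreasing sequence $J_k$ is bounded.*
3. *$\sum_k|e_k|^2<\infty$.*

*Statements 1 and 2 are equivalent, and statement 3 implies both. If $u$ has bounded type, in particular if there is no input, all three are equivalent.*

This criterion is asymptotic. It certifies a model for the given record, rather than a lifting of the whole state space.

### E. Approximate embeddings

We finally allow persistent modeling errors. We consider a scalar sequence $y$ without input, with $T=0$ and $N=1$. The sequence may be an output of (1) from which a causal estimate of the forced response has been subtracted.

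Write $J_k(\lambda)$ for the cost (5), and fix $\eta\in(0,1]$. At time $k$, use (4) with the weight $\lambda_k$ that solves
$$J_k(\lambda_k)=\eta\lambda_k. \tag{16}$$
The solution is unique when $\|y\|_k>0$. If $\|y\|_k=0$, set $\lambda_k=0$ and predict zero.

**Theorem 4.** *For every scalar sequence $y$, every $k$, and every scalar $a$ with $a_0=1$ and $\|a-1\|^2<\eta$,*
$$\|e\|_k^2\le\frac{1+\eta}{1-\|a-1\|^2/\eta}\,\|ay\|_k^2. \tag{17}$$
*Suppose further that*
$$z_{j+1}=Az_j+d_j,\qquad y_j=Cz_j+v_j,$$
*where $A$ is a contraction on a Hilbert space, $C$ is a bounded functional, and the residuals $d_j,v_j$ are arbitrary. Let $\|W_k\|_*$ be the sum of the singular values of $W_k=[z_0,d_0,\ldots,d_{k-2}]$. Then, for every $k\ge1$,*
$$\|e\|_k^2\le(1+\eta)^3\Big(\|v\|_k^2+144\,\eta^{-4}\,|C|^2\,\|W_k\|_*^2\Big). \tag{18}$$

The predictor knows nothing about the model, so (18) holds simultaneously for all dictionaries $z_j=\Phi(x_j)$. For an exact model, the total error is at most $144(1+\eta)^3\eta^{-4}|C|^2|z_0|^2$, whatever the dimension and the spectrum.

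The coefficient of $\|v\|_k^2$ tends to one as $\eta\to0$, and no predictor can make it smaller than one. To see this, take the zero model and choose each $y_j=v_j=\pm1$ with sign opposite to the prediction.

## IV. Examples

We give two systems that are covered by our results but not by [1], and one that lies outside the admissible class.

### A. Infinitely many harmonics

Consider
$$\xi_{k+1}=A_1\xi_k+B_1u_k+\psi(\vartheta_k),\qquad \vartheta_{k+1}=\vartheta_k+\omega,\qquad y_k=C_1\xi_k,$$
where $\vartheta_k$ lies on a torus and $\psi(\vartheta)=\sum_n\psi_ne^{\mathrm in\cdot\vartheta}$ with $\sum_n|\psi_n|<\infty$. Lift the state to $\xi$ together with the sequence $(|\psi_n|^{1/2}e^{\mathrm in\cdot\vartheta})_n$, viewed in a real Hilbert space. This sequence evolves by a unitary operator, and $\psi(\vartheta)$ is a bounded linear function of it. The embedding is therefore admissible with $\nu=\dim\xi$, for any matrix $A_1$. The constant in Theorem 2 depends on neither $\omega$ nor the dimension of the torus.

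As a special case, take $y=\xi$, $\xi_{k+1}=0.9\xi_k+u_k+\exp(\cos\vartheta_k)$, and $\omega/2\pi$ irrational. The free response contains every frequency $n\omega$, so no finite-dimensional embedding exists.

### B. Continuous spectrum

For $\beta>0$ and $x_1\in(0,1]$, consider
$$x_{1,k+1}=\frac{x_{1,k}}{1+x_{1,k}},\qquad x_{2,k+1}=0.9\,x_{2,k}+x_{1,k}^\beta+u_k,\qquad y_k=x_{2,k}.$$
Lift $x_1$ to the function $s\mapsto e^{-s/x_1}$ in $L^2\big((0,\infty),s^{\beta-1}e^s\,ds\big)$. One time step multiplies this function by $e^{-s}$, which is a contraction. Moreover, $x_1^\beta$ is a constant multiple of $\int_0^\infty e^{-s/x_1}s^{\beta-1}ds$, which is a bounded functional of the lifted state. Adjoining $x_2$ gives an admissible embedding with $\nu=1$.

The free response decays like $k^{-\beta}$, so again no finite-dimensional embedding exists. For $\beta\le1/2$, this response is not square summable, but its prediction errors are.

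### C. A system outside the class

Let $x_{k+1}=2x_k \bmod 1$ and $y_k=\lfloor2x_k\rfloor$. If $x_0$ is uniformly distributed, the outputs are independent fair bits. By Proposition 1 below, they almost surely do not have bounded type. Theorem 3 then gives $J_k\to\infty$ and an infinite total error.

## V. Conclusions

We have extended Willems' fundamental lemma to Koopman linear embeddings that are nonexpansive up to finite rank. For noise-free data, we identified the exact excitation condition, bounded the prediction error independently of the lifted dimension, and characterized the records with bounded ridge cost. The predictor stores the whole past, and we have not tested it numerically. Open directions include bounded-memory implementations, persistent noise when the input response is learned simultaneously, and closed-loop performance guarantees.

## Appendix

### A. Technical proofs

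**1) Proof of Lemma 1.** Complexify $\mathcal Z$, and let $R=(I-\zeta A)^{-1}$ for $|\zeta|<1$. Then
$$R+R^*=R\big(2I-\zeta A-\bar\zeta A^*\big)R^*\succeq0.$$
Define
$$X=\frac{\sqrt\tau}{2}\Big[\frac{C^*}{|C|},\ \frac{E}{|E|}\Big],\qquad M=X^*RX.$$
The finite square matrix $M(\zeta)$ satisfies $M+M^*\succeq0$, and one of its blocks is $\sqrt\kappa\,\Gamma$. Hence $(I+M)(I+M)^*\succeq I+MM^*$, and
$$|\det(I+M)|^2\ge\det(I+MM^*)\ge1+|M|^2\ge1+\kappa|\Gamma|^2.$$
At $\zeta=0$, we have $\det(I+X^*X)\le\exp(|X|^2)=e^{\tau/2}$. The function
$$a(\zeta)=\frac{\det(I+X^*X)}{\det(I+M(\zeta))}$$
is analytic in the disc, has real coefficients, and has the required properties. ∎

**2) Proof of Lemma 2.** Let $R=(I-\zeta A_0)^{-1}$ and
$$\Gamma=\mathrm{col}(C,F)\,R\,[B,E,z_0,z_0^{\rm d}].$$
Lemma 1 with $\tau=1$ gives a scalar $a'$ with $a'_0=1$ such that $a'$ and $a'\Gamma$ have $H^\infty$ norm at most $c$. If $\Gamma=0$, take $a'=1$.

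Put $K=I-\zeta FRE$. As formal power series,
$$(I-\zeta A)^{-1}=R+\zeta REK^{-1}FR.$$
By Cramer's rule, the entries of $(\det K)G$, $(\det K)\sigma$ and $(\det K)\sigma^{\rm d}$ are polynomials in $\zeta$, the entries of $D$, and the entries of $\Gamma$. Their degree in the entries of $\Gamma$ is at most $\nu+1$, and the same holds for $\det K$. Thus $a''=(a')^{\nu+1}\det K$ has constant term one, and $a''$, $a''G$, $a''\sigma$, $a''\sigma^{\rm d}$ have $H^\infty$ norm at most $c$.

Finally, let $a$ be $a''$ multiplied by the Taylor polynomial of $1/a''$ of degree $N-1$. The coefficients of this polynomial are bounded in terms of $N$ and $\|a''\|_{H^\infty}$, and $a\in1+\zeta^N\ell^2$. ∎

**3) Proof of Lemma 3.** Let $\mathcal Z=\ell^2(\mathbb R^p)$. Write $z(0)$ for the first coefficient of $z\in\mathcal Z$, and let $\Sigma z=(z-z(0))/\zeta$ be the backward shift. Define
$$Az=\Sigma z-(\Sigma P)z(0),\qquad B=\Sigma(Q-PQ_0),\qquad Cz=z(0),\qquad D=Q_0.$$
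This model is admissible, because $\Sigma$ is a contraction.

Let $\tilde y$ be its output for the input $u$ and the initial state $z_0$. The series $z_k+Qu_k-P\tilde y_k$ has zero constant term, so it equals $\zeta z_{k+1}$. Multiplying by $\zeta^k$ and summing over $k$ gives $P\tilde y=Qu+z_0$. Since $P_0=I$, the choice $z_0=r$ gives $\tilde y=y$, and the choice $z_0=0$ gives $G=P^{-1}Q$. ∎

**4) Proof of Theorem 3.** Statement 1 implies statement 2 by Step 1 in the proof of Theorem 2.

If statement 2 holds, then $\|\theta_k\|$ and $\|\theta_kw\|_k$ are bounded. A subsequence of $\theta_k$ converges coefficientwise to some $(P,Q)$ with $P_0=I$. By Fatou's lemma, $P$, $Q$ and $Py-Qu$ belong to $\ell^2$. Lemma 3 then gives statement 1.

Inserting $\theta_k$ into the cost at time $k+1$ gives $J_{k+1}\le J_k+|e_k|^2$. Thus statement 3 implies statement 2. When $u$ has bounded type, statement 1 implies statement 3 by Corollary 1. ∎

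**5) Proof of Theorem 4.** In this setting,
$$J_k(\lambda)=\min_{a_0=1}\ \|ay\|_k^2+\lambda\|a-1\|^2.$$
Suppose $\|y\|_k>0$. Then $J_k(\lambda)$ lies between the square of the first nonzero sample and $\|y\|_k^2$. Hence $J_k(\lambda)/\lambda$ decreases continuously and strictly from $\infty$ to $0$, and (16) has a unique solution. Since $J_{k+1}(\lambda)\ge J_k(\lambda)$, the sequence $\lambda_k$ is nondecreasing.

Apply Lemma 4 with the fixed weight $\lambda_k$, taking $s$ to be the minimizer that defines $J_k(\lambda_k)$. Since $\Delta_0=0$, we have $|(s\,\Delta y)_k|\le\|\Delta\|\,\|sy\|_k$. The Cauchy–Schwarz inequality in (12), together with (11), gives
$$e_k^2\le\Big(1+\|s-1\|^2+\frac{\|sy\|_k^2}{\lambda_k}\Big)\big(J_{k+1}(\lambda_k)-J_k(\lambda_k)\big).$$
The first factor equals $1+\eta$ by (16). Moreover, $J_{k+1}(\lambda_k)\le J_{k+1}(\lambda_{k+1})=\eta\lambda_{k+1}$. Therefore
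$$e_k^2\le(1+\eta)\,\eta\,(\lambda_{k+1}-\lambda_k).$$
This also holds when $\|y\|_k=0$, because then $e_k^2=y_k^2=\eta\lambda_{k+1}$. Summing gives $\|e\|_k^2\le(1+\eta)\eta\lambda_k$. For any $a$ with $a_0=1$, (16) yields $\eta\lambda_k\le\|ay\|_k^2+\lambda_k\|a-1\|^2$. These two inequalities prove (17).

We now prove (18). If $C=0$ or $W_k=0$, take $a=1$ in (17). Otherwise, the singular value decomposition gives a factorization
$$W_k=E\,[\omega_0,\ldots,\omega_{k-1}],\qquad |E|^2=\|\omega\|^2=\|W_k\|_*,$$
where $\omega_j=0$ for $j\ge k$. Set $v_j=0$ for $j\ge k$ as well, and let $\Gamma=C(I-\zeta A)^{-1}E$. The first $k$ samples of $y$ are those of $\Gamma\omega+v$.

Take $a$ and $\kappa$ from Lemma 1, with $e^\tau=1+\eta^2/(1+\eta)$. At every point of the disc,
$$|a(\Gamma\omega+v)|^2\le|a|^2\big(1+\kappa|\Gamma|^2\big)\big(|v|^2+|\omega|^2/\kappa\big)\le e^\tau\big(|v|^2+|\omega|^2/\kappa\big).$$
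By Parseval's identity,
$$\|ay\|_k^2\le e^\tau\big(\|v\|_k^2+16\,\tau^{-2}|C|^2\|W_k\|_*^2\big).$$
Also, $\|a-1\|^2=\|a\|^2-1\le\eta^2/(1+\eta)$, so the factor in (17) is at most $(1+\eta)^2$. Finally, $e^\tau\le1+\eta$ and $\tau\ge\eta^2/(1+\eta+\eta^2)\ge\eta^2/3$. This proves (18). ∎

### B. Existence of exciting inputs

**Proposition 1.** *The following inputs are exciting.*

1. *The input with $u_{2^j}=\mathbf e_{1+(j\bmod m)}$ for $j\ge0$, and $u_k=0$ at all other times.*
2. *Almost every input whose entries are independent copies of a bounded, nonconstant random variable.*

**Proof.** Suppose $q\in\ell^2$ and $qu\in\ell^2$.

For the first input, fix $i\ge0$. When $2^j>i$,
$$(qu)_{2^j+i}=q_iu_{2^j}+\sum_{l<j}q_{2^j-2^l+i}\,u_{2^l}.$$
The numbers $2^j-2^l$ with $l<j$ are distinct, so $s_j=\sum_{l<j}|q_{2^j-2^l+i}|^2$ is summable in $j$. Within each residue class modulo $m$, we therefore have $js_j\to0$ along a subsequence. The sum in the display is at most $\sqrt{js_j}$ in absolute value, and the left side tends to zero. Thus every entry of $q_i$ vanishes, and $q=0$.

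For the second input, suppose $q\ne0$. After dividing by a power of $\zeta$ and rescaling, some entry of $q_0$ equals one. Regard the corresponding channel of $u$ as an output and the remaining channels as inputs. By Lemma 3, this record is generated by an admissible model. Theorem 2 with $T=0$ and $N=\lambda=1$ gives $\sum_k|e_k|^2/(k+1)<\infty$.

This event has probability zero. The predictor does not depend on $q$, and its prediction at time $k$ is independent of the entry being predicted, also conditionally on the past. Hence there is $\delta>0$ such that the conditional probability $\pi_k$ of $\{|e_k|\ge\delta\}$, given the past, is at least $\delta$. The series
$$\sum_k\frac{\mathbf 1_{\{|e_k|\ge\delta\}}-\pi_k}{k+1}$$
is a martingale bounded in $L^2$, so it converges almost surely. Since $\sum_k\pi_k/(k+1)=\infty$, we get $\sum_k|e_k|^2/(k+1)=\infty$ almost surely. A union over the $m$ channels completes the proof. ∎
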